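# A SHORT PROOF OF THE EXACT MINIMAX REGRET OF THE ADVERSARIAL TWO-ARMED BANDIT AT SMALL HORIZONS

Claude

*Autonomous unpublished manuscript*

Abstract. Korea Superintelligence Labs proved that the adversarial two-armed bandit with $\{0,1\}$ losses has minimax regret $\frac12,\frac12,\frac34,\frac{33}{40}$ at horizons $1,2,3,4$, so that four rounds are the fewest in which bandit feedback is worse than full information. Their proof of the value $\frac{33}{40}$ has a computer evaluate a tree of 85 probabilities against 256 loss matrices and run a backward induction against a 20-point adversary. We give a proof by hand, valid like theirs over every linearly ordered field. A coin flip removes the first round. The upper bound then follows from one polynomial identity and an inequality in four bits, and the lower bound from eight three-round matrices and two cases. In an independent section we also prove their switching-cost values by hand, and show that the formula $H_T+\frac12$ for that game holds exactly when $T\le6$.

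## 1. Introduction

The minimax regret of the adversarial bandit with $K$ arms and $T$ rounds has order $\sqrt{TK}$ [2, 3]. Abernethy and Warmuth [1] asked for exact minimax solutions of bandit games, and the paper [8] gives such solutions for two arms and small fixed horizons. Its proofs are certificates found by linear programming and checked in Lean. For its main value, $\frac{33}{40}$, the learner's probabilities have common denominator $150480$, and neither the learner nor the adversary is printed. Here both are written out, with every step of their verification.

**Results.** Let $V^{\mathrm B}(2,T)$ and $V^{\mathrm F}(2,T)$ denote the minimax regret under bandit feedback and under full information. Theorems 4.1 and 4.2 give the entries of Table 1. They are Theorems 4.1 and 4.4 of [8].

| $T$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $V^{\mathrm B}(2,T)$ | 1/2 | 1/2 | 3/4 | **33/40** |
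| $V^{\mathrm F}(2,T)$ | 1/2 | 1/2 | 3/4 | 3/4 |

TABLE 1. Values without a switching cost.

The proof treats the regrets against the two arms separately. Lemma 3.1 shows that guaranteeing regret $e+\frac12$ in $T$ rounds is equivalent to guaranteeing $e$ against one arm and $e+1$ against the other in $T-1$ rounds. For $T=4$ this leaves a game in which only two observations can influence play, and that game is small enough to solve directly.

Section 5 treats the game with a unit switching cost and is not needed for Table 1. It recovers the exact values of [8], settles the horizon $6$ left open there, and extends the failure of the harmonic formula from $T=7$ to all $T\ge7$.

**What is not claimed.** The numbers in Table 1 are not new: the first row is due to [8] and the second to Cover [4]. The adversaries of Theorem 5.1 also come from [8]. We do not determine $V^{\mathrm B}(2,5)$.

## 2. The games

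2.1. **Losses and learners.** Fix a linearly ordered field $\mathbb K$, for instance $\mathbb R$. A *loss matrix* $\ell=(\ell_1,\dots,\ell_T)$, with $\ell_t=(\ell_t(0),\ell_t(1))\in\{0,1\}^2$, is chosen before play begins. We write it as a word in the letters
$$+=(0,1),\qquad -=(1,0),\qquad \mathsf W=(0,0),\qquad \mathsf L=(1,1).$$
In round $t$ the learner picks an arm $I_t\in\{0,1\}$. It then sees $\ell_t(I_t)$ under bandit feedback, or $\ell_t$ under full information. A *learner* is a behaviour strategy: it assigns to each history of its own actions and observations a probability in $\mathbb K$ of playing arm 1.

Every learner is a finite mixture of deterministic ones, obtained by tossing the coins for all histories in advance. Conversely, a finite mixture of learners is equivalent to a learner: at each history, use the conditional probability of the next action, and choose arbitrarily at histories that are never reached. This is Kuhn's equivalence [9]. Both directions use only field operations, so they hold over $\mathbb K$.

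2.2. **Regret.** Fix a learner and a matrix, and put $P_t=\Pr(I_t=1)$ and $d_t=\ell_t(1)-\ell_t(0)$. The expected regrets against arms 0 and 1 are
$$\rho_0=\sum_tP_td_t,\qquad \rho_1=\sum_t(P_t-1)d_t. \tag{1}$$
The learner *guarantees* $v$ if $\max(\rho_0,\rho_1)\le v$ on every matrix. The statement $V^{\mathrm B}(2,T)=v$ means that $v$ is the least element of $\mathbb K$ guaranteed by some bandit learner, so it includes attainment. The same applies to $V^{\mathrm F}$.

Note that $P_t$ depends only on $\ell_1,\dots,\ell_{t-1}$. A full-information learner can realise any such functions with values in $[0,1]$, without consulting its own past actions.

2.3. **The switching cost.** Following [5, 8], the switching game adds to each regret the expected number of changes of arm, and an opening charge of 1. Its values are $V^{\mathrm{sw}}(2,T)$ under bandit feedback and $V^{\mathrm{swF}}(2,T)$ under full information.

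## 3. Removing the first round

In this section and the next there is no switching cost. Call a learner *$e$-good* if $\rho_0\le e$ and $\rho_1\le e+1$ on every matrix.

**Lemma 3.1** (One round fewer)**.** *In either feedback model, some learner guarantees $e+\frac12$ at horizon $T\geq1$ if and only if some learner is $e$-good at horizon $T-1$.*

*Proof.* Suppose a learner guarantees $e+\frac12$. After renaming the arms we may assume $P_1\ge\frac12$. Let $\ell_1=+$. This round contributes at least $\frac12$ to $\rho_0$ and at least $-\frac12$ to $\rho_1$. So the play from round 2 on, which is a mixture of two learners, is $e$-good.

Conversely, take an $e$-good learner. In round 1 play a uniformly random arm. Call that arm the *favourite* if its loss is 0, and call the other arm the favourite otherwise. Then run the $e$-good learner with the favourite in the role of arm 0. Consider the regret against a fixed arm $a$.

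- If $a$ is strictly better in round 1, it is surely the favourite, and the regret is at most $\frac12+e$.
- If $a$ is strictly worse, it is surely not the favourite, and the regret is at most $-\frac12+(e+1)$.
- If round 1 is a tie, the favourite is uniformly random, and the regret is at most $\frac12e+\frac12(e+1)$.

All three bounds equal $e+\frac12$. □

For three-round learners, (1) and $|d_3|\le1$ give
$$\rho_0\le Q,\qquad \rho_1\le Q-2P_3+1-d_1-d_2,\qquad\text{where } Q=P_1d_1+P_2d_2+P_3. \tag{2}$$

## 4. The plain game

**Theorem 4.1** (Four rounds)**.** *Over every linearly ordered field, $V^{\mathrm B}(2,4)=\frac{33}{40}$.*

*Proof.* By Lemma 3.1 we must show that the least $e$ admitting an $e$-good three-round bandit learner is $\frac{13}{40}$.

*The learner.* Put $x_t=\ell_t(0)$ and $y_t=1-\ell_t(1)$. Arm 0 reveals the bit $x_t$, arm 1 reveals the bit $y_t$, and $d_t=1-x_t-y_t$. Play arm 1 with probability $\frac14$ in round 1, and continue with the following joint probabilities.

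| $(i,j)$ | $40\Pr(I_1=i,\ I_2=j)$ | $40\Pr(I_1=i,\ I_2=j,\ I_3=1)$ |
|---|---|---|
| $(0,0)$ | $27-10x_1$ | $(3+10x_1)\,x_2$ |
| $(0,1)$ | $3+10x_1$ | $(3+10x_1)\,y_2$ |
| $(1,0)$ | $10-8y_1$ | $2y_1x_2$ |
| $(1,1)$ | $8y_1$ | $y_1(2+6y_2)$ |

The middle entries sum to 30 for $i=0$ and to 10 for $i=1$. Each right-hand entry lies between 0 and its neighbour. Each entry involves only bits the learner has already seen along that row. Taking ratios therefore defines a bandit learner, and
$$40P_1=10,\qquad 40P_2=3+10x_1+8y_1,$$
$$40P_3=(3+10x_1)(x_2+y_2)+y_1(2+2x_2+6y_2).$$
Substituting in (2),
$$\begin{aligned}40Q&=10(1-x_1-y_1)+(3+10x_1)+8y_1(1-x_2-y_2)+y_1(2+2x_2+6y_2)\\&=13-y_1(6x_2+2y_2).\end{aligned}$$
Hence $40\rho_0\le13$. With $s=x_1+y_1+x_2+y_2$, the second bound in (2) becomes
$$40\rho_1\le53+40(s-2)-G,\qquad G=(6+20x_1)(x_2+y_2)+y_1(4+10x_2+14y_2).$$
We claim that $G\ge40(s-2)$. This is clear for $s\le2$. For $s=3$ we have $G=40,52,44,40$ according as the zero bit is $x_1,y_1,x_2,y_2$. For $s=4$ we have $G=80$. So $40\rho_1\le53$, and the learner is $\frac{13}{40}$-good.

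*The adversary.* For an arbitrary three-round bandit learner write $p=P_1$. Write $q_u$ for $P_2$ when $\ell_1=u$, and $r_{uv}$ for $P_3$ when $\ell_1\ell_2=uv$. If the learner is $e$-good, each of the following eight quantities is at most $e$.

| weight | matrix | quantity | value, by (1) |
|---|---|---|---|
| 10 | ${+}{+}{+}$ | $\rho_0$ | $p+q_++r_{++}$ |
| 7 | ${+}{-}{+}$ | $\rho_0$ | $p-q_++r_{+-}$ |
| 4 | $\mathsf W{+}{+}$ | $\rho_0$ | $q_{\mathsf W}+r_{\mathsf W+}$ |
| 2 | $\mathsf L{+}{+}$ | $\rho_0$ | $q_{\mathsf L}+r_{\mathsf L+}$ |
| 5 | $\mathsf{LL}{+}$ | $\rho_0$ | $r_{\mathsf{LL}}$ |
| 1 | ${-}{-}{-}$ | $\rho_1-1$ | $2-p-q_--r_{--}$ |
| 7 | $\mathsf W{-}{-}$ | $\rho_1-1$ | $1-q_{\mathsf W}-r_{\mathsf W-}$ |
| 4 | ${-}\mathsf L{-}$ | $\rho_1-1$ | $1-p-r_{-\mathsf L}$ |

The weights sum to 40. Taking the weighted sum and discarding $10r_{++}+2r_{\mathsf L+}\ge0$ gives $40e\ge13+Z$, where
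$$Z=12p+3(q_+-q_{\mathsf W})+2q_{\mathsf L}-q_-+7(r_{+-}-r_{\mathsf W-})+4r_{\mathsf W+}+5r_{\mathsf{LL}}-4r_{-\mathsf L}-r_{--}.$$
It remains to prove that $Z\ge0$ for every bandit learner. Since $Z$ is linear under mixing, we may assume the learner is deterministic, so that all the variables are 0 or 1. Arm 0 cannot tell $\mathsf W$ from $+$, or $\mathsf L$ from $-$. Arm 1 cannot tell $\mathsf W$ from $-$, or $\mathsf L$ from $+$.

If $p=0$, we may replace $\mathsf W$ by $+$ and $\mathsf L$ by $-$ in every first index. This gives
$$Z=4r_{++}+q_-+r_{-\mathsf L}-r_{--}.$$
This is nonnegative if $q_-=1$. If $q_-=0$, then arm 0 is played after $\ell_1=-$, so $r_{-\mathsf L}=r_{--}$ and again $Z\ge0$.

If $p=1$, we may replace $\mathsf W$ by $-$ in every first index. Discarding nonnegative terms,
$$Z\ge12-8r_{--}-4q_-+4r_{-+}-4r_{-\mathsf L}\ge4\,(1-q_-+r_{-+}-r_{-\mathsf L}).$$
This is nonnegative if $q_-=0$. If $q_-=1$, then arm 1 is played after $\ell_1=-$, so $r_{-+}=r_{-\mathsf L}$ and again $Z\ge0$. □

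**Theorem 4.2** (Where the two feedback models separate)**.** *Over every linearly ordered field, $V^{\mathrm B}(2,T)=V^{\mathrm F}(2,T)=\frac12,\frac12,\frac34$ for $T=1,2,3$, and $V^{\mathrm F}(2,4)=\frac34$. Thus the two values first differ at $T=4$, where the difference is $\frac3{40}$.*

*Proof.* We again find the least $e$ in Lemma 3.1. With zero rounds or one round, always playing arm 0 is $0$-good, and a matrix of ties forces $e\ge0$.

With two or three rounds, use the matrices ${+}{+}$, ${-}{+}$ and ${-}{-}$, followed by a tie if necessary. In either feedback model they give
$$p+q_+\le e,\qquad q_--p\le e,\qquad 1-p-q_-\le e.$$
Adding these with weights $2,1,1$ gives $e\ge\frac14$.

For a matching three-round full-information learner, put $s_t=x_t+y_t=1-d_t\in\{0,1,2\}$ and take $(P_1,P_2,P_3)=\frac14(1,s_1,s_1s_2)$. Then $Q$ telescopes to $\frac14$, and (2) gives
$$\rho_0\le\tfrac14,\qquad \rho_1\le\tfrac54-\tfrac12(2-s_1)(2-s_2)\le\tfrac54.$$
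Letting round 3 be a tie shows that the first two rounds of this learner are also $\frac14$-good. A bandit learner can realise the same $P_1$ and $P_2$: in round 2 it plays arm 1 with probability $x_1/3$ if $I_1=0$, and with probability $y_1$ if $I_1=1$. □

## 5. The game with a switching cost

Let $H_T=\sum_{j\le T}1/j$. The statements in this section include the opening charge of 1. The regrets in the proofs omit it.

**Theorem 5.1** (The range of the harmonic formula)**.** *Over every linearly ordered field, $V^{\mathrm{sw}}(2,T)=H_T+\frac12$ for $1\le T\le6$. For $T\ge7$, no bandit learner guarantees less than*
$$H_T+\frac12+\frac{H_T-5/2}{T-1},$$
*which exceeds $H_T+\frac12$ and equals $\frac{373}{120}$ at $T=7$.*

*Proof.* At $T=1$ no switch is possible and Theorem 4.2 applies. Let $T\ge2$.

*The adversary.* Put $c=1$ if $T\le6$, and $c=T/(T-1)$ otherwise. Let $g_1=g_2=\frac12$, let $g_n=c/n$ for $3\le n\le T$, and let $g_{T+1}=0$. Draw $N\in\{1,\dots,T\}$ with $\Pr(N\ge n)=2g_n$, and independently a uniformly random *bad* arm. The bad arm always has loss 1. The other arm has loss 0 in the last $N$ rounds and loss 1 before them. The regret is then the number of switches plus the number of plays of the bad arm in the last $N$ rounds.

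It suffices to bound the expected regret of a deterministic learner. We may assume it never switches after seeing a 0, since staying then adds no regret. Such a learner is a starting arm together with a list of planned switches, carried out as long as it has seen only 1s. The empty list has expected regret $\mathbb E N/2=\sum_ng_n$.

Append to a list a switch made with $m\ge1$ rounds remaining. Suppose the previous switch had $m'>m$ rounds remaining, with $m'=T$ if there was none. If $N\le m$, the new switch is made, costs 1, and leaves the expected number of bad plays unchanged. If $N>m$, it is made exactly when $N\le m'$ and the arm being left is bad, and it then saves $m-1$. So the expected regret changes by
$$(1-2g_{m+1})-(m-1)(g_{m+1}-g_{m'+1})=1-(m+1)g_{m+1}+(m-1)g_{m'+1}.$$
This is 0 for $m=1$. For $m\ge2$ it equals $1-c\le0$ for a first switch, and is at least $1-c+c/T\ge0$ for a later one. Every list therefore has expected regret at least
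$$\sum_ng_n+1-c=H_T-\tfrac12+(c-1)\big(H_T-\tfrac52\big).$$
Since $H_7=\frac{363}{140}>\frac52$, this proves all the lower bounds.

*The learner, for $T\le6$.* Put $\gamma_t=1/(T-t+1)$ for $t\le T-2$ and $\gamma_{T-1}=\gamma_T=0$. Put $h_t=1-\sum_{j<t}\gamma_j$, so that $h_t\ge\frac52-H_6>0$. The learner starts on a uniformly random arm and switches at most once. If the starting arm has losses $z\in\{0,1\}^T$, the unconditional probability of switching just after round $t$ is defined recursively by
$$\pi_t(z)=z_t\,\gamma_t\,\big(h_t+\Pi_t(z)\big),\qquad \Pi_t(z)=\sum_{j<t}\pi_j(z).$$
By induction $0\le\pi_t\le\gamma_t$ and $\Pi_t\le1-h_t$. As $\pi_t$ depends only on $z_1,\dots,z_t$, this is a bandit learner.

Let $a$ be the loss sequence of either arm, $b$ that of the other, and $\rho$ the regret against the first. Then
$$\begin{aligned}2\rho&=\sum_t\Big[(b_t-a_t)\big(1-\Pi_t(b)+\Pi_t(a)\big)+\pi_t(a)+\pi_t(b)\Big]\\&\le\sum_t\Big[b_t\big(1-\Pi_t(b)\big)+\pi_t(b)\Big]+\sum_t\Big[\Pi_t(a)+\pi_t(a)-a_t\big(h_t+\Pi_t(a)\big)\Big].\end{aligned}$$
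The second sum is at most 0, by the definition of $\pi_t$ and the identity $\sum_t(\Pi_t+\pi_t)=\sum_t(T-t+1)\pi_t$. Call the first sum $\Phi$. We need $\Phi\le2H_T-1$, which is $2,\frac83,\frac{19}6,\frac{107}{30},\frac{39}{10}$ for $T=2,\dots,6$.

The last two entries of $b$ do not affect $\pi$, so we may take them to be 1. Let $b$ have $n$ ones, and let $\sigma_k$ be the value of $\pi_t(b)$ at the $k$-th of them. Then
$$\Phi=n-\sum_{k\le n-2}(n-k-1)\sigma_k.$$
If $n\ge T-1$, then $\sigma_k=\gamma_k$ for $k\le n-2$, by induction. Indeed, the $k$-th one falls in round $k$ or $k+1$, and no later than round $T-2$. This gives $\sigma_k=\gamma_k$ or $\sigma_k=\gamma_{k+1}(1-\gamma_k)=\gamma_k$.

For $n=T$ we obtain $\Phi=2+2\sum_k\gamma_k=2H_T-1$. For $n<T$ the bound $\Phi\le n$ suffices except in three cases.

- If $(T,n)=(5,4)$, then $\Phi=4-\frac25-\frac14<\frac{107}{30}$.
- If $(T,n)=(6,5)$, then $\Phi=5-\frac36-\frac25-\frac14<\frac{39}{10}$.
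- If $(T,n)=(6,4)$, the first one falls in a round $t\le3$. So $\sigma_1=\gamma_th_t>\frac16\cdot\frac12$, and $\Phi\le4-2\sigma_1<\frac{39}{10}$. □

**Theorem 5.2** (Full information with a switching cost)**.** *Over every linearly ordered field, $V^{\mathrm{swF}}(2,T)=\frac32,2,\frac94$ for $T=1,2,3$. Thus $V^{\mathrm{sw}}$ and $V^{\mathrm{swF}}$ first differ at $T=3$, where the difference is $\frac1{12}$.*

*Proof.* For $T\le2$ the upper bounds follow from Theorem 5.1. For the lower bounds, choose the matrix $+^T$ or $-^T$ uniformly. With probability $\frac12$ the learner starts on the losing arm, and it then pays at least $T$.

For $T=3$, start on a uniformly random arm. If it was strictly worse in round 1, switch with probability $\frac12$, and make no other switch. With $E=d_2+d_3\le2$, we have $2\rho_0=\frac{3+E}2,\ E,\ \frac{3E-1}2$ for $d_1=1,0,-1$ respectively. So $\rho_0\le\frac54$, and $\rho_1\le\frac54$ by symmetry.

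For the lower bound choose $\ell_1\in\{+,-\}$ uniformly. Rounds 2 and 3 both repeat $\ell_1$ with probability $\frac34$, and both reverse it otherwise. The best arm has expected loss $\frac14$. A learner on the losing arm in round 2 pays at least 2 from then on. So one that starts on the winner of round 1 pays at least $\min(2\cdot\frac14,1)=\frac12$ in expectation. One that starts on the loser pays at least $1+\min(2\cdot\frac34,\ 1+2\cdot\frac14)=\frac52$. The expected regret is at least $\frac32-\frac14=\frac54$. □

## 6. Related work

The closest work is [8], which contains the only earlier proof of Theorem 4.1 known to us. We keep its plan of matching an explicit learner with a weighted family of matrices, but use none of its lemmas. The adversary in Theorem 5.1 is its delayed-commitment adversary. The weights for $c=1$ are those of its Remark 5.7, and the weights at $T=7$ are those of its Theorem 5.6. They are evaluated there by computer, one horizon at a time. What Section 5 adds is the analysis for general $T$ and the explicit learner.

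Treating the regrets against individual actions as separate budgets is the viewpoint of Koolen [7], who found the exact trade-offs for two experts under full information. Lattimore [10] studied such trade-offs for bandits, up to constant factors. Under full information, Lemma 3.1 is a step of the familiar backward induction [4, 7]. The observation needed here is that this step survives bandit feedback in the first round, because a tie makes the favourite uniformly random.

Describing a learner by joint probabilities is the sequence form [11], also used in [8]. Bounding randomised learners through deterministic ones is the easy direction of Yao's principle [12]. For the growth of the switching-cost value at large horizons, see [5, 6].

## 7. Verification

The proofs above rely on no machine computation, and they have not been formalised. One consistency check is quick. The two halves of Theorem 4.1 can match only if the learner is tight on all eight matrices of the adversary. In the order listed, the learner gives $40\rho_0$ the values
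$$10+3,\qquad 10-3+6,\qquad 11+2,\qquad 13,\qquad 13$$
on the first five, and gives $40\rho_1$ the values $30+19+4$, $29+24$ and $30+23$ on the last three. These are 13 and 53, as required.

## 8. Open questions

Lemma 3.1 turns the determination of $V^{\mathrm B}(2,5)$ into a four-round problem, and it would be interesting to know whether that problem has a comparably short solution. With a switching cost, the first undetermined bandit value is now $V^{\mathrm{sw}}(2,7)$. We do not know whether it equals $\frac{373}{120}$.
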